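# Online Convex Optimization with Switching Costs: Measuring the Offline Optimum on the Fly

Claude

*Autonomous unpublished manuscript*

***Abstract*—Restart schemes for online convex optimization with switching costs (SOCO) require a comparator whose path length can be measured during the game. The offline optimum seems to be excluded, because one new loss can change its whole past. We determine how accurately its path length after $t$ rounds can be measured, for general convex losses and every squared-norm switching cost. In dimension at least two, on sets of diameter $R$, the minimax error for the Euclidean norm is exactly $\frac R2(1+\frac13+\dots+\frac1{2t-1})^{1/2}$. For every other norm it has order $R\sum_{n\le t}\sqrt{\rho(1/n)}$, where $\rho$ is the modulus of smoothness. Thus only Euclidean norms admit error $o(\log t)$. For $\ell_p$ with $2<p<\infty$ we also find the leading constant, whose formula changes at $p=3$. In every norm, re-solving the offline problem measures the path length within a factor of two, up to an additive $O(R\log t)$.**

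## I. Introduction

In SOCO, an agent starts at $x_0=0$ and picks a point $x_t$ of a convex set $\chi$ in each round. It then learns a convex loss $f_t$, and pays for both the loss and the move:
$$\mathrm{Cost}(x_{1:T})=\sum_{t=1}^T f_t(x_t)+c(x_t-x_{t-1}),\qquad c(v)=\tfrac12\|v\|^2 .$$
A minimizer $x^*_{1:T}$ of this cost is an *offline optimum*. Its path length up to round $t$ is
$$P_t^*=\sum_{s=1}^t\|x_s^*-x_{s-1}^*\|.$$

Liu, Li and Fang [8] study this problem for squared $\ell_p$ norms. They write $V_x$ for $P_T^*$ and use it as the regularity measure for restricted dynamic regret. Their algorithm AdaIOMD-SOCO restarts when the comparator's accumulated path length crosses a threshold, so that length must be observable. Their two examples, a fixed point and the sequence of per-round minimizers, both ignore the switching cost. The offline optimum does not, and as a result $P_t^*$ depends on losses that have not arrived.

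We ask: *how accurately can the path length of the offline optimum be calculated on the fly?*

A *monitor* sees $\chi$ and $f_1,\dots,f_{t-1}$ and outputs a possibly random number $\hat P_t$. The minimax error is
$$\mathrm{Err}_t=\inf_{\text{monitors}}\ \sup_{\chi,\;T\ge t,\;f_{1:T},\;x^*}\mathbb E\,|\hat P_t-P_t^*| ,$$
where $\chi$ ranges over sets of diameter at most $R$.

### A. Contributions

- We compute $\mathrm{Err}_t$ exactly, for every $t$, when the norm is Euclidean.
- For every other norm, we determine its order in terms of the modulus of smoothness. For $\ell_p$ with $2<p<\infty$, we determine its leading constant.
- We show that a simple monitor, Replan, is order-optimal in every norm and has a relative error guarantee.

**Table I.** Minimax error in dimension $d\ge2$. Constants in $\Theta(\cdot)$ may depend on the norm.

| Norm | $\mathrm{Err}_t/R$ |
|---|---|
| $\ell_p$, $1\le p<2$ | $\Theta(t^{1-p/2})$ |
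| $\ell_2$ | $\frac12\big(\sum_{n\le t}\frac1{2n-1}\big)^{1/2}\sim\sqrt{(\ln t)/8}$ |
| $\ell_p$, $2<p\le3$ | $(\frac12+o(1))\ln t$ |
| $\ell_p$, $3\le p<\infty$ | $\big(\frac{p-1}{4\sqrt{p-2}}+o(1)\big)\ln t$ |
| $\ell_\infty$ | $\Theta(\sqrt t)$ |
| any non-Euclidean norm | $\Theta\big(\sum_{n\le t}\sqrt{\rho(1/n)}\big)$ |

### B. Related Work

We group earlier work into results on tuning and results on the stability of optimal trajectories. To our knowledge, neither group considers the question above.

**Observable path length.** Doubling on an observed path length appears in [4] and, for implicit updates, in [2]. These papers have no switching cost, so their offline optimum is revealed round by round. With switching costs, [13] assumes a known path budget, and [8], [12] avoid this assumption by running ensembles. Our results concern the measurement itself, and we claim no new regret rate.

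**Stability of optimal trajectories.** Under strong convexity or second-order regularity conditions, the influence of distant data decays exponentially [5], [6], [11]. Such estimates give a bounded monitoring error, but they degenerate as the curvature vanishes. Our bounds need neither curvature nor smoothness of the losses.

The closest technique comes from second-order monotone equations in Hilbert space, where the squared distance between two solutions is convex in time [1], [10]. Our Euclidean upper bound is a short consequence of that classical computation. Its exact attainment and the results for other norms are the new parts.

### C. Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$, with dual norm $\|\cdot\|_*$. It is *Euclidean* if it comes from an inner product. Recall that $\alpha\in\partial c(a)$ exactly when $\|\alpha\|_*=\|a\|$ and $\langle\alpha,a\rangle=\|a\|^2$. The modulus of smoothness is
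$$\rho(\tau)=\max_{\|b\|=\|u\|=1}\tfrac12\big(\|b+\tau u\|+\|b-\tau u\|\big)-1 .$$
It is convex and nondecreasing, and $\sqrt{1+\tau^2}-1\le\rho(\tau)\le\tau$. For $\tau\le1$, its order is $\tau^{\min\{p,2\}}$ in $\ell_p$ with $p<\infty$, and $\tau$ in $\ell_\infty$ [7]. We write
$$S_t=\sum_{n=1}^t\sqrt{\rho(1/n)},\qquad H_t=\sum_{n=1}^t\frac1{2n-1},\qquad L_t=1+\ln(2t).$$

*Assumption 1:* The set $\chi$ is compact and convex, contains $0$, and has diameter at most $R$. The losses are convex and continuous on $\chi$.

All proofs are in the appendices.

## II. Main Results

Our monitor treats all future losses as zero.

> **Algorithm 1: Replan**
> 1. At round $t$, compute an offline optimum $y_{1:t-1}$ for $f_1,\dots,f_{t-1}$.
> 2. Set $y_t=y_{t-1}$ and output $\hat P_t=\sum_{s\le t}\|y_s-y_{s-1}\|$.

**Theorem 1.** *Under Assumption 1, Replan satisfies $|\hat P_t-P_t^*|\le45RS_t$ in every norm. In a Euclidean norm it satisfies $|\hat P_t-P_t^*|\le R\sqrt{H_t}$.*

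The bounds hold for every offline optimum. They do not involve the horizon or a Lipschitz constant.

**Idea of the analysis.** We eliminate the losses and compare two trajectories directly. A *step* is a pair of moves $a,b$ with subgradients $\alpha\in\partial c(a)$ and $\beta\in\partial c(b)$. For a step, put
$$v=a-b,\qquad w=\alpha-\beta,\qquad g=\|a\|-\|b\|,\qquad D=\langle w,v\rangle .$$
Two trajectories $x_{0:t},y_{0:t}$ in $\chi$, with a choice of subgradients, give steps with $a_s=x_s-x_{s-1}$ and $b_s=y_s-y_{s-1}$. Their *gap* is $z_s=x_s-y_s$. The *entry level* and *exit level* of step $s$ are
$$I_s=\langle w_s,z_{s-1}\rangle,\qquad E_s=\langle w_s,z_s\rangle=I_s+D_s .$$

Set $E_0=0$. The steps form a *chain* if $I_s\ge E_{s-1}$ for $1\le s\le t$. The chain is *strict* if these inequalities are strict for $s\ge2$. Its *gain* $\sum_sg_s$ is the difference of the two path lengths.

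**Lemma 1.** *If two loss sequences share $f_1,\dots,f_{t-1}$, the first $t$ steps of their offline optima form a chain for suitable subgradients. Every chain satisfies*
$$g_s^2\le D_s\le E_s-E_{s-1},\qquad 0\le E_s\le R\|w_s\|_*\le2R^2. \tag{1}$$

So the level never falls, and any gain must be paid for by raising it. We prove all our upper bounds for arbitrary chains.

### A. Lower Bound

Lemma 1 has a converse.

**Lemma 2.** *Suppose a chain of length $t$ starts at $x_0=y_0=0$, and either the chain is strict or the norm is strictly convex. Then $x$ and $y$ are the unique offline optima of two sequences of $t$ convex $3R$-Lipschitz losses that differ only in the last loss. Hence $\mathrm{Err}_t\ge\frac12|\sum_sg_s|$.*

In particular, the following lower bounds use neither ties nor steep losses.

**Theorem 2.** *For a Euclidean norm and every $t\ge1$, $\mathrm{Err}_t=\frac R2\sqrt{H_t}$.*

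**Theorem 3.** *For every non-Euclidean norm there is a constant $c_0>0$ such that $\mathrm{Err}_t\ge c_0RS_t$ for all $t\ge1$.*

Since $S_t=\Omega(\log t)$ in every norm, error $o(\log t)$ characterizes Euclidean norms. In a Euclidean norm, a positive level forces the gap to grow, and the diameter limits this growth. In any other norm, the gap can be steered back while the level increases by only a constant factor.

*Remark 1:* In the instance for Theorem 2, the optimum for the first $t-1$ losses never moves. One more linear loss gives it path length $R\sqrt{H_t}$. This needs two dimensions: on a line, $I_s\ge0$ makes the gap monotone, so the error of Replan is at most $R$.

## III. Extension: Sharp Constants and Relative Error

### A. The Leading Constant for $2<p<\infty$

Let $K_p=1$ for $2<p\le3$, and $K_p=\frac{p-1}{2\sqrt{p-2}}$ for $p\ge3$.

**Theorem 4.** *For $\ell_p$ with $2<p<\infty$, Replan satisfies $|\hat P_t-P_t^*|\le R+K_pRL_t$, and*
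$$\lim_{t\to\infty}\frac{\mathrm{Err}_t}{R\ln t}=\frac{K_p}2 .$$

The limit is $0$ at $p=2$ and jumps to $\frac12$ as soon as $p>2$.

### B. Relative Error in Every Norm

The polynomial errors in Table I occur only when the optimum moves a great deal.

**Theorem 5.** *Under Assumption 1, in every norm, Replan satisfies*
$$|\hat P_t-P_t^*|\le3\sqrt{RL_t\min\{\hat P_t,P_t^*\}}+3RL_t .$$
*In particular, $\hat P_t+6RL_t$ and $P_t^*+6RL_t$ are within a factor of two of each other.*

## IV. Applications

**Restart thresholds.** Suppose a doubling rule watches $\hat P_t+6RL_t$. By Theorem 5, it reaches a threshold $Q$ no earlier than the unobservable $P_t^*+6RL_t$ reaches $Q/2$, and no later than that quantity reaches $2Q$. By Remark 1, no monitor has such a guarantee with a bounded offset.

**Corrupted and random losses.** The same bounds show that $V_x$ is a stable statistic of the loss sequence.

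**Corollary 1.** *Replacing one loss by any other convex loss changes $V_x$ by at most $90RS_T$, and by at most $2R\sqrt{H_T}$ in a Euclidean norm. In the Euclidean case, independent random losses satisfy*
$$\Pr\big(|V_x-\mathbb EV_x|\ge u\big)\le2\exp\big(-u^2/(2R^2TH_T)\big).$$

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Extend the losses by $+\infty$ outside $\chi$. Since $c$ is finite everywhere, the subdifferential sum rule applies. An optimum $x$ therefore has subgradients $\alpha_s\in\partial c(a_s)$ with
$$\alpha_{s+1}-\alpha_s\in\partial f_s(x_s)\quad(1\le s\le T),\qquad\alpha_{T+1}=0. \tag{2}$$
Conversely, (2) implies optimality.

If the two sequences share $f_s$, monotonicity of $\partial f_s$ gives $\langle w_{s+1}-w_s,z_s\rangle\ge0$, which is $I_{s+1}\ge E_s$. Also $I_1=0$, so the steps form a chain.

Every step satisfies
$$D-g^2=2\|a\|\|b\|-\langle\alpha,b\rangle-\langle\beta,a\rangle\ge0. \tag{3}$$
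The rest of (1) follows from $D_s=E_s-I_s$, $\|z_s\|\le R$ and $\|w_s\|_*\le\|a_s\|+\|b_s\|$. ∎

**Lemma 2.** Let $|\cdot|$ be the standard Euclidean norm. Take $\varepsilon>0$ small if the chain is strict, and $\varepsilon=0$ otherwise. For $s<t$, put
$$\xi_s=\alpha_{s+1}-\alpha_s-\varepsilon x_s,\qquad\xi_s'=\beta_{s+1}-\beta_s-\varepsilon y_s,\qquad m_s=\tfrac12(x_s+y_s),$$
$$f_s(u)=\max\{\langle\xi_s,u-m_s\rangle,\langle\xi'_s,u-m_s\rangle\}+\tfrac\varepsilon2|u|^2 .$$
We have $\langle\xi_s-\xi'_s,z_s\rangle=I_{s+1}-E_s-\varepsilon|z_s|^2\ge0$. So the first affine piece is active at $x_s$ and the second at $y_s$, and (2) holds at $s$ for both trajectories.

The last loss $-\langle\alpha_t,u\rangle+\frac\varepsilon2|u-x_t|^2$ completes (2) for $x$, and the analogous loss does so for $y$. The total cost is strictly convex, so these optima are unique. For small $\varepsilon$, all losses are $3R$-Lipschitz on $\chi$.

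A monitor receives the same input in both instances. Its two expected errors therefore sum to at least $|\sum_sg_s|$. ∎

## Appendix B: Proof of Theorem 1

Replan's trajectory is optimal for $f_1,\dots,f_{t-1},0$. By Lemma 1, it suffices to bound $\sum_s|g_s|$ for a chain.

**Euclidean norms.** Identify the space with its dual, so that $w_s=v_s$. Then $\|z_s\|^2-\|z_{s-1}\|^2=I_s+E_s\ge E_{s-1}+E_s$ and $E_s\ge\sum_{j\le s}\|v_j\|^2$. Summing gives
$$R^2\ge\|z_t\|^2\ge\sum_{s=1}^t\big(2(t-s)+1\big)\|v_s\|^2. \tag{4}$$
By Cauchy–Schwarz, $\sum|g_s|\le\sum\|v_s\|\le R\sqrt{H_t}$.

**General norms.** Rescale so that $R=1$. Let $\Delta(b,u)=c(b+u)+c(b-u)-2c(b)$. We first show that
$$\Delta(b,u)\le13\rho(\tau)\qquad\text{if }\|b\|\le1\text{ and }\|u\|\le\tau\le1. \tag{5}$$
This is a form of the known near-monotonicity of $\rho(\tau)/\tau^2$ [3], and we include a proof.

Note that $\tau^2\le2.5\rho(\tau)$. If $\|b\|\le2\tau$, then $\Delta(b,u)\le5\tau^2$ and (5) follows. Otherwise, put $N=\lceil2/\|b\|\rceil$. By homogeneity,
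$$\Delta(b,u)=N^{-2}\sum_{|j|<N}(N-|j|)\,\Delta(Nb+ju,u).$$
This is an average over points $b'=Nb+ju$ of norm $m\in[1,4.5]$. At each such point,
$$\Delta(b',u)\le m\big(\|b'+u\|+\|b'-u\|-2m\big)+\tau^2\le2m^2\rho(\tau/m)+\tau^2\le9\rho(\tau)+\tau^2,$$
where the last inequality uses convexity of $\rho$. This proves (5).

For any step, add the three inequalities
$$c(b+u)\ge c(a)+\langle\alpha,b+u-a\rangle,\quad c(a)\ge c(b)+\langle\beta,a-b\rangle,\quad c(b-u)\ge c(b)-\langle\beta,u\rangle .$$
The result is $\langle w,u\rangle\le D+\Delta(b,u)$. Taking $u=\tau z_s$ and using (1) and (5), we get
$$E_{s-1}\le(1-\tau)E_s+13\rho(\tau). \tag{6}$$
This remains true if we set $E_s=0$ for $s\le0$.

Let $h_k=(2^kE_{t-2^k})^{1/2}$. By (1) and Cauchy–Schwarz, the rounds in $(t-2^{k+1},t-2^k]$ contribute at most $h_k$ to $\sum|g_s|$. For $k\ge1$, applying (6) $2^k$ times with $\tau=2^{1-k}$ gives
$$h_{k+1}\le\frac{\sqrt2}{e}h_k+\sqrt{13}\,2^k\sqrt{\rho(2^{1-k})}\le0.53h_k+4\sqrt{13}\sum_{2^{k-2}<n\le2^{k-1}}\sqrt{\rho(1/n)} .$$
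Also $h_0+h_1\le2+\sqrt2$, and $h_k=0$ once $2^k\ge t$. Therefore $0.47\sum_kh_k\le2+\sqrt2+4\sqrt{13}S_t$. Since $|g_t|\le1$ and $S_t\ge0.64$, we obtain $\sum|g_s|\le45S_t$. ∎

## Appendix C: Proof of Theorem 2

Given $\chi$ and $f_1,\dots,f_{t-1}$, any two possible values of $P_t^*$ differ by at most $R\sqrt{H_t}$, by Lemma 1 and Appendix B. Reporting the midpoint of their range proves the upper bound.

For the lower bound, work in a plane with $y\equiv0$, and let $\nu_s=1/(2(t-s)+1)$. Choose $v_1$ of length $\nu_1$. Obtain $v_{s+1}$, of length $\nu_{s+1}$, by adding to $v_s$ a vector orthogonal to $z_s$. Since $\nu_{s+1}>\nu_s$, there are two choices, which are mirror images in the line through $z_s$. Either choice gives $I_{s+1}=E_s$. The computation behind (4) is then exact:
$$\|z_s\|^2=\sum_{j\le s}\big(2(s-j)+1\big)\nu_j^2 .$$
So $\|z_s\|$ increases to $\sqrt{H_t}$, while the gain is $\sum\nu_s=H_t$.

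It remains to choose the mirror images so that the diameter is $\sqrt{H_t}$. This is trivial for $t=1$. For $s\ge2$, the angle $\phi_s$ between $z_{s-1}$ and $z_s$ is acute, does not depend on the choices, and satisfies $\sin\phi_s\le\nu_s/\|z_s\|$. We bound it in three cases.

- For all $s\ge2$, $\|z_s\|^2\ge(1+\frac39)\nu_s^2$, so $\phi_s\le\pi/3$.
- For $3\le s\le t-2$, $\|z_s\|^2\ge(1+\frac{75}{49}+\frac{125}{81})\nu_s^2>4\nu_s^2$, so $\phi_s\le\pi/6$.
- For $s=2\le t-2$, $\cos^2\phi_2=4\nu_1^2/(3\nu_1^2+\nu_2^2)\ge4/(3+\frac{49}{25})>\frac34$, so $\phi_2\le\pi/6$.

Give $z_{t-1}$ polar angle $0$, give $z_t$ angle $\phi_t$, and, if $t\ge3$, give $z_{t-2}$ angle $\phi_{t-1}$. Going backward, each remaining turn is at most $\pi/6$, so its sign can be chosen to stay in $[0,\pi/3]$.

The chain now lies in a sector of radius $\sqrt{H_t}$ and opening $\pi/3$, whose diameter is $\sqrt{H_t}$. Rescale to diameter $R$ and apply Lemma 2. ∎

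## Appendix D: Proof of Theorem 3

We construct strict chains inside the ball of radius $5$ with gain $\Omega(S_t)$. Rescaling and Lemma 2 then finish the proof. Constants in this appendix may depend on the norm.

**Runs.** Suppose a step taken from gap $z$ has levels $I\ge0$ and $E>0$. A *run* of length $N$ replaces it by its multiples $\lambda_1,\dots,\lambda_N$, where $\lambda_j\propto N+j$ and $\sum\lambda_j=1$. This preserves the displacements and the gain.

The weights increase, and $\langle w,z+\theta v\rangle>0$ for $0<\theta\le1$. So the chain inequalities inside the run are strict. Its first entry level is at least $I/(2N)$, and its last exit level is at most $2E/N$.

**Lemma 3 (steering).** *For a non-Euclidean norm, there are a unit vector $\bar z$ and constants $r\in(0,1]$, $A\ge40$ and $\ell_0>0$ with the following property. Let*
$$\mathcal N=\{(x,y):\|x-\bar z\|\le r,\ \|y\|\le r\}.$$
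*Suppose $0<\ell\le\ell_0$ and a strict chain ends in $\mathcal N$ with exit level at most $\ell$. Then it can be extended strictly to any prescribed point of $\mathcal N$, using at most $1/\ell$ steps inside the ball of radius $2$. The extension gains $r$ and ends with exit level at most $A\ell$.*

*Proof.* Select $J(a)\in\partial c(a)$ so that $J(\lambda a)=\lambda J(a)$ for all real $\lambda$. The map $J$ is not linear, since otherwise $\|a\|^2=\langle J(a),a\rangle$ would be a quadratic form. So $h(a)=\langle J(a),\bar z\rangle$ is nonlinear for some unit vector $\bar z$. Note that $h(\lambda\bar z)=\lambda$.

Let $\mathcal S=\{(a,b):h(a)>h(b)\}$. We claim that the vectors $(a,b,\|a\|-\|b\|)$ with $(a,b)\in\mathcal S$ positively span $\mathbb R^{2d+1}$. If not, some nonzero $(\xi,\xi',\gamma)$ satisfies
$$\langle\xi,a-b\rangle+\langle\xi',a+b\rangle+\gamma(\|a\|-\|b\|)\ge0\quad\text{on }\mathcal S.$$
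The set $\mathcal S$ is invariant under $(a,b)\mapsto(-b,-a)$, so
$$\langle\xi,a-b\rangle\ge\big|\langle\xi',a+b\rangle+\gamma(\|a\|-\|b\|)\big|\quad\text{on }\mathcal S. \tag{7}$$

Apply (7) to $(a,\lambda\bar z)$ with $\lambda\uparrow h(a)$, and to $(\lambda\bar z,a)$ with $\lambda\downarrow h(a)$. This gives $\langle\xi,a\rangle=h(a)\langle\xi,\bar z\rangle$ for all $a$. Since $h$ is nonlinear, $\xi=0$. The pairs $(\bar z,0)$ and $(2\bar z,\bar z)$ now give $\gamma=\langle\xi',\bar z\rangle=0$. The pairs $(a,\lambda\bar z)$ then give $\xi'=0$, a contradiction.

Hence finitely many such vectors $(a^i,b^i,g^i)$, $1\le i\le m$, positively span. Scale them so that $w^i=J(a^i)-J(b^i)$ satisfies $\langle w^i,\bar z\rangle=1$. Choose $r_0\le1$ such that $\langle w^i,z\rangle\in[\frac12,2]$ whenever $\|z-\bar z\|\le r_0$.

Some combination with all coefficients $\bar\mu_i>0$ is zero. Scale it so that
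$$2\sum_i\bar\mu_i(1+\|a^i\|+\|b^i\|)\le r_0/2.$$
A surjective linear map is open, so the combinations with $\mu_i\in[\bar\mu_i/2,2\bar\mu_i]$ cover a neighborhood of $0$. Choose $r\le r_0/4$ so that they include every $(X,Y,r)$ with $\|X\|,\|Y\|\le2r$.

Take coefficients $\mu_i$ that give the required displacements and gain $r$. Put $A=40^m$, $\ell_0=\min_i\bar\mu_i/(10A)$ and $\ell_i=40^{i-1}\ell$ for $1\le i\le m$. Perform the steps $\mu_i(a^i,b^i)$ in order, each as a run of length
$$N_i=\lfloor\mu_i/(5\ell_i)\rfloor\ge\mu_i/(10\ell_i).$$
The gap stays within $r_0$ of $\bar z$. So run $i$ enters at level at least $\mu_i/(4N_i)>\ell_i$, and exits at level at most $4\mu_i/N_i\le40\ell_i$. Finally, $\sum N_i\le1/\ell$. ∎

**A logarithmic gain.** Both of our chains open with a run of the step $(a,b)=(\bar z,0)$. Everything afterward takes at most $t/2$ steps, and the opening run uses all the remaining ones. It gains $1$ and exits at level at most $4/t$.

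For the first chain, apply Lemma 3 with $\ell=4A^j/t$ for $j=0,1,\dots$ as long as $\ell\le\ell_0$. This takes at most $t/2$ steps, and the total gain is $\Omega(1+\log t)$.

**The gain at one scale.** Fix $k\ge1$ and let $\tau=2^{-k}$. Take unit vectors $n,u$ attaining $\rho(\tau)$, and put
$$a^\circ=n+\tau u,\qquad b^\circ=n-\tau u,\qquad v^\circ=2\tau u.$$
Choose subgradients $\alpha^\circ,\beta^\circ$ that maximize $D^\circ=\langle w^\circ,v^\circ\rangle$, where $w^\circ=\alpha^\circ-\beta^\circ$. Exchanging the two moves if necessary, assume $\langle w^\circ,\bar z\rangle\ge0$.

Write $W=W_k=\|w^\circ\|_*\le3$ and $\kappa_k=W/\tau$. Convexity gives $\tau W\ge\Delta(n,\tau u)\ge2\rho(\tau)$. Hence
$$\sqrt{\kappa_k}\ge2^k\sqrt{\rho(2^{-k})}. \tag{8}$$

Put $\varepsilon=\min\{r/16,\ell_0/3\}$, and call $k$ *rough* if $\kappa_k\ge A/\varepsilon^2$. For rough $k$, the number $\delta=\sqrt{\tau W}$ satisfies
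$$3\delta\le\varepsilon W,\qquad\delta\le\varepsilon,\qquad\tau\le\delta/48 .$$
Start at $(x,y)=(\bar z+ru'/2,\,0)\in\mathcal N$, where $u'$ is a unit vector with $\langle w^\circ,u'\rangle=W$. Make $2M$ steps, where $M=\lfloor\varepsilon/(27\tau)\rfloor\ge\varepsilon/(54\tau)$. Let $(b,\beta)$ alternate between $(b^\circ,\beta^\circ)$ and $(-a^\circ,-\alpha^\circ)$, and let
$$(a,\alpha)=(1+\delta)(b+\theta v^\circ,\alpha'),\qquad\theta\in[0,1],\quad\alpha'\in\partial c(b+\theta v^\circ).$$
We choose $\theta$ and $\alpha'$ separately at each step. The first two estimates below hold for all choices.

*Position.* Each pair of steps moves $y$ by $2\tau$ and $x$ by at most $4\tau$. A single step moves the gap by at most $2\delta$. So the gap stays within $6M\tau+2\delta\le r/4$ of its initial value. In particular, $\|z\|\le2$ and $\langle w^\circ,z\rangle\ge rW/4$ throughout. All points have norm at most $5$, and the final position is in $\mathcal N$.

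*Gain and increase in level.* We have $\|b\|\in[\frac12,\frac32]$ and $|g-\delta\|b\||\le4\tau$, so $\delta/4\le g\le2\delta$. Monotonicity of $\partial c$ and maximality of $D^\circ$ give $\langle\alpha'-\beta,\theta v^\circ\rangle\le D^\circ\le2\tau W$. The expression (3) is positively homogeneous in $(a,\alpha)$. Therefore
$$D\le g^2+(1+\delta)D^\circ\le8\tau W .$$

*Available entry levels.* The choice $\theta=0$, $\alpha'=\beta$ gives entry level at most $3\delta\le\varepsilon W$. The choice $\theta=1$, $\alpha'=\beta+w^\circ$ gives at least $rW/4-3\delta\ge2\varepsilon W$. The image of a segment under $\partial c$ is connected, because $\partial c$ is upper semicontinuous with nonempty compact convex values. So every entry level in $[\varepsilon W,2\varepsilon W]$ is available.

Give step $j$ the entry level $\varepsilon W+9\tau Wj$. The resulting block is strict, all its levels lie in $(\varepsilon W,2\varepsilon W]$, and it has at most $2^k$ steps. Its gain is at least $M\delta/2\ge\varepsilon\sqrt{\kappa_k}/108$.

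**Joining the scales.** For $t<16$ the first chain suffices. Otherwise let $K=\lfloor\log_2(t/8)\rfloor$. Let $k_1$ be the largest rough index in $[1,K]$, if there is one. Let $k_{j+1}$ be the largest rough index below $k_j$ with $W_{k_{j+1}}\ge2AW_{k_j}$, for as long as one exists.

A rough index $k$ skipped after $k_j$ has $\kappa_k\le2A\,2^{k-k_j}\kappa_{k_j}$. Hence the selected indices carry a constant fraction of the sum of $\sqrt{\kappa_k}$ over rough $k\le K$.

For the second chain, take $j=1,2,\dots$ in turn. Steer to the starting position of block $k_j$ by Lemma 3 with $\ell=\varepsilon W_{k_j}/A$, and then perform that block. Roughness gives $8/t\le2^{-k_j}\le\ell$, and $\ell\le\ell_0$ by the choice of $\varepsilon$. The preceding exit level is at most $4/t$ when $j=1$, and at most $2\varepsilon W_{k_{j-1}}\le\ell$ otherwise. So Lemma 3 applies and all junctions are strict. The number of steps after the opening run is at most $\sum_{k\le K}2\cdot2^k\le t/2$.

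Indices that are not rough contribute $O(\log t)$ to $\sum_{k\le K}\sqrt{\kappa_k}$. So one of the two chains gains a constant fraction of $1+\sum_{k\le K}\sqrt{\kappa_k}$. By (8) and monotonicity of $\rho$, this is $\Omega(S_t)$. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** In any norm, call step $s$ of a chain *early* if $E_s\le R^2/t$, and *late* otherwise. By (1),
$$\sum_{\text{early}}|g_s|\le R,\qquad\sum_{\text{late}}D_s/E_s\le L_t. \tag{9}$$
The first bound is Cauchy–Schwarz. For the second, the first late term is at most $1$ and each later term is at most $\ln(E_s/E_{s-1})$.

For $2<p<\infty$, the Hessian $Q$ of $c$ is continuous away from $0$ and homogeneous of degree zero. For unit vectors $n,z$, put $\psi=\langle\nabla c(n),z\rangle\in[-1,1]$. Then $Q(n)n=\nabla c(n)$, and Hölder's inequality gives
$$\langle Q(n)z,z\rangle=(p-1)\sum_i|n_i|^{p-2}z_i^2-(p-2)\psi^2\le p-1-(p-2)\psi^2. \tag{10}$$
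With $\lambda=\max\{1,\sqrt{p-2}\}$, it follows that
$$\langle Q(n)(\lambda n+z),\lambda n+z\rangle\le\lambda^2+2\lambda\psi+p-1-(p-2)\psi^2\le4\lambda K_p ,$$
since the middle expression is largest at $\psi=1/\lambda$.

Consider a step whose segment $[b,a]$ avoids $0$. Let $n_\theta$ be the unit vector in the direction of $b+\theta v$. Then
$$\lambda g+\langle w,z\rangle=\int_0^1\langle Q(n_\theta)(\lambda n_\theta+z),v\rangle\,d\theta,\qquad D=\int_0^1\langle Q(n_\theta)v,v\rangle\,d\theta .$$
By Cauchy–Schwarz, $4\lambda g\langle w,z\rangle\le(\lambda g+\langle w,z\rangle)^2\le4\lambda K_pD$. Maximizing over $z$ gives
$$|g|\,\|w\|_*\le K_pD ,$$
and this extends to all steps by continuity.

Thus late steps satisfy $|g_s|\le K_pRD_s/E_s$, and (9) gives $\sum|g_s|\le R+K_pRL_t$. The midpoint monitor of Appendix C has at most half this error.

**Lower bound.** Work in the first two coordinates. Fix $\psi\in(0,1)$, and put
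$$\zeta_1=\Big(\frac{1+\psi}2\Big)^{1/p},\qquad\zeta_2=\Big(\frac{1-\psi}2\Big)^{1/p},\qquad\bar z=(\zeta_1,\zeta_2),\qquad n=(\zeta_1,-\zeta_2).$$
Then $\langle Q(n)n,\bar z\rangle=\psi$, and (10) is an equality at $z=\bar z$. Call its value $\nu^2$.

Fix small $\eta,\sigma>0$. Starting from $(x,y)=(\bar z,0)$, take three steps with $a^i=b^i+\mu u^i$, where
$$b^1=\eta n,\qquad b^2=(-\eta\zeta_1,0),\qquad b^3=(0,\eta\zeta_2),$$
$$u^1=n+\bar z/\nu,\qquad u^2=(\sigma,\,-u^1_2-\sigma),\qquad u^3=(-u^1_1-\sigma,\,\sigma).$$
Both trajectories return to their starting points. Since $Q(b^2)=\mathrm{diag}(1,0)$ and $Q(b^3)=\mathrm{diag}(0,1)$, we have the following limits as $\mu\downarrow0$.

| $i$ | $I^i/\mu$ | $D^i/\mu^2$ | $g^i/\mu$ |
|---|---|---|---|
| 1 | $\psi+\nu$ | $2(1+\psi/\nu)$ | $1+\psi/\nu$ |
| 2 | $\sigma\zeta_1$ | $\sigma^2$ | $-\sigma$ |
| 3 | $\sigma\zeta_2$ | $\sigma^2$ | $\sigma$ |

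For small $\mu$, all three entry levels are positive. So are the loop's gain $\gamma=\sum_ig^i$ and the quantity $\Lambda=\sum_i\ln(E^i/I^i)$, and
$$\frac\gamma\Lambda\longrightarrow\frac{1+\psi/\nu}{2/\nu+\sigma/\zeta_1+\sigma/\zeta_2}. \tag{11}$$

Take the opening step $(\bar z,0)$ from the origin, followed by $j$ copies of the loop. Split each step into equal parts, choosing the numbers of parts backward in time. The last step has one part. If a step with entry level $I$ has $N$ parts, the preceding step, with exit level $E$, gets $\lceil NE/I\rceil$ parts. The result is a chain.

Going back through one loop changes $N$ to at most $e^\Lambda N+O(1)$, so the total length is $O(e^{j\Lambda})$. We can therefore take $j=(\ln t)/\Lambda-O(1)$, and reach length exactly $t$ by splitting the opening step more finely.

For small $\mu$, the chain has diameter at most $1+4\eta$. The norm is strictly convex, so rescaling and Lemma 2 give
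$$\liminf_{t\to\infty}\frac{\mathrm{Err}_t}{R\ln t}\ge\frac{\gamma}{2\Lambda(1+4\eta)} .$$
Let $\mu\to0$, and then $\sigma,\eta\to0$. By (11), the right side tends to $(\psi+\nu)/4$. This equals $K_p/2$ at $\psi=(p-2)^{-1/2}$ when $p>3$, and tends to $K_p/2$ as $\psi\to1$ when $p\le3$. ∎

## Appendix F: Proofs of Theorem 5 and Corollary 1

**Theorem 5.** By (1), late steps satisfy $g_s^2\le R(\|a_s\|+\|b_s\|)D_s/E_s$. Write $X=|\hat P_t-P_t^*|$ and $m=\min\{\hat P_t,P_t^*\}$. By (9) and Cauchy–Schwarz,
$$X\le R+\sqrt{RL_t(2m+X)}\le R+\sqrt{2RL_tm}+\tfrac12(RL_t+X).$$
Rearranging gives the first claim. The second follows from $3\sqrt{RL_tm}\le m+\frac94RL_t$. ∎

**Corollary 1.** Suppose the two sequences differ only in $f_t$. The first $t$ steps of their optima form a chain, by Lemma 1. The reversed trajectories from round $T$ down to round $t$, with negated subgradients, also form a chain. This follows from the inequalities $\langle w_{s+1}-w_s,z_s\rangle\ge0$ for $t<s\le T$, together with $w_{T+1}=0$.

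Appendix B does not use $z_0=0$, so it bounds the gains of both chains. The tail bound is then the bounded differences inequality [9]: if changing any one of $T$ independent inputs changes $F$ by at most $B$, then $\Pr(|F-\mathbb EF|\ge u)\le2e^{-2u^2/(TB^2)}$. ∎
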